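\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{Using signed causal diagrams to decide when pre-trends bound the bias of difference-in-differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences (DID) studies are usually defended by showing that trends were parallel before treatment. Parallel pre-trends do not logically imply parallel trends, so methods that extrapolate from one to the other assume a link between them. We determine the causal diagrams for which such a link can be proved. Our diagrams repeat over time, and their arrows carry lags and, optionally, signs. The models are nonparametric and stationary up to unit and period effects, with unrestricted time-invariant confounding and serial dependence. When time-varying confounding is present, we show that pre-trends control the bias of DID if and only if the confounding paths (i) all reach the outcome before treatment begins, (ii) share one sign, and (iii) share one delay. In that case, $T$ pre-trends of size at most $\eta$ leave a worst-case violation of exact order $1/T+\sqrt{\eta}$. For every other diagram, the bias can approach a sixteenth of the outcome's within-unit range, however long and flat the pre-trends are. The upper bound follows from a linear inequality among event-study coefficients that needs no faithfulness, smoothness or mixing. Under a quantitative form of faithfulness, we also allow unit and period effects to interact arbitrarily, and show that flat pre-trends can then conceal a violation of size $\epsilon$ at only $O(\epsilon^{-2})$ of the candidate treatment dates. We illustrate the criterion with Medicaid expansion.
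\end{abstract}

\section{Introduction}
Difference-in-differences (DID) identifies a treatment effect when the treated and untreated groups would have followed parallel trends without treatment. The evidence usually offered is a plot showing that the groups moved together beforehand. It is well known that such evidence can mislead. It is much less clear what an investigator must know about the problem in order to trust it.

The difficulty can be seen in the familiar decomposition
\begin{equation}\label{eq:twfe}
Y_t^0=\alpha(U)+\lambda_t+Y_t
\end{equation}
of the untreated potential outcome into a unit effect, a period effect and a transient part $Y_t$. Parallel trends can fail when treatment responds to $Y_t$ or to its causes. One hopes that such selection leaves a trace before treatment, like the dip in earnings that precedes job training \citep{ashenfelter}. But two sources of selection may cancel before treatment and not after it. Even a single source may create a small dip and a large rebound, because nonlinear processes need not look the same forwards and backwards in time.

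\citet{renson} proposed reasoning about parallel trends from a causal diagram. They described features of a two-period diagram that count against the assumption, and left the connection between diagrams and pre-trends as an open question. This paper asks for which diagrams long, flat pre-trends force the bias of DID to be small.

For stationary models we give a complete answer (Theorem \ref{thm:main}). Diagrams fall into three classes. In the first, parallel trends holds automatically. In the second, which we call \emph{synchronous}, the worst violation compatible with $T$ pre-trends of size $\eta$ has exact order $1/T+\sqrt\eta$. In the third, it stays above an absolute constant, even with infinitely many pre-periods. Diagrams may have any number of unmeasured variables, lags and feedback loops. The synchronous class includes monotone selection on the last outcome together with arbitrary fixed effects and arbitrary state dependence. For this class we also obtain a guarantee under faithfulness that does not assume additive unit and period effects (Theorem \ref{thm:dates}).

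Section 2 reviews related work, and Section 3 sets out the model. Section 4 gives the results, Section 5 applies them to Medicaid expansion, and Section 6 discusses their limits. Longer proofs are in the appendices.

\section{Previous literature}
Our starting point is \citet{renson}. Their conditions build on \citet{ghanem22}, who characterize when parallel trends holds for \emph{every} selection mechanism in a class. \citet{ghanem26} use the same approach to characterize when pre-trends and post-trends are both parallel, and find that pre-trend tests can be uninformative even without structural breaks. Theirs is the closest work to ours in aim. We ask instead what follows from the pre-trends generated by the \emph{one} selection mechanism actually at work. Cancellation must then be ruled out by proof. \citet{kim}, \citet{knaus} and \citet{rodrigues} also analyze DID graphically, with a focus on when parallel trends holds and what to adjust for.

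A second literature bounds post-treatment violations in terms of pre-treatment ones \citep{manski,rambachan,mikhaeil}, or takes their magnitudes to share a distribution \citep{dechaisemartin}. There the link is an assumption. In linear models of earnings, a link can be derived from the symmetry of the autocovariance function \citep{card,chabe}. That symmetry is unavailable in our setting. To our knowledge, neither a nonparametric link with sharp rates nor a description of the diagrams that admit one has been given before.

Several of our tools are borrowed. Signed diagrams were developed for causal inference by \citet{vanderweele}, and treks are standard in linear models \citep{sullivant}. Part (a) of Theorem \ref{thm:main} is the usual time-homogeneity argument \citep{chernozhukov,ghanem22}. Our upper bounds use the threshold decomposition behind Hoeffding's covariance identity \citep{lehmann}, and the one-source case uses a recurrence argument in the spirit of \citet{kac}. Theorem \ref{thm:dates} resembles a mistake bound in online learning \citep{littlestone}. The idea of a guarantee across possible treatment dates appears in \citet{chen} for synthetic control.

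\section{Methods}
\subsection{Difference-in-differences and pre-trends}
A binary treatment $A$, with $p=\Pr(A=1)\in(0,1)$, is assigned between dates $0$ and $1$. Outcomes are observed from date $-T$ onwards, and we assume consistency and no anticipation. Following \citet{renson}, we measure confounding at date $t$ by
\[
c_t=\Cov(A,Y_t^0)=p(1-p)\{\E(Y_t^0\mid A=1)-\E(Y_t^0\mid A=0)\}.
\]
This is identified for $-T\le t\le0$. The DID contrast between dates $h\ge1$ and $t\le0$ equals the date-$h$ average effect on the treated plus the bias $(c_h-c_t)/\{p(1-p)\}$. Parallel trends states that $c_1=c_0$. The \emph{size of the pre-trends} is $\sup_{-T\le t\le0}|c_t-c_0|$.

\subsection{Causal diagrams}
A diagram $\G$ has finitely many vertices. One is $A$. The others are time-varying \emph{series}, measured or not, and include $Y$. All variables are taken under no treatment, as in a single world intervention graph \citep{richardson}, so no arrow leaves $A$.

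An arrow $W\to V$ with \emph{lag} $\ell\in\{0,1,\dots\}$ means that $W_{t-\ell}$ may affect $V_t$ at every $t$. For arrows into $A$ we take $t=0$. An arrow has sign $+$, has sign $-$, or is unsigned. We allow several arrows with different lags between two vertices. We also allow loops and directed cycles, provided their total lag is positive.

A \emph{walk} follows arrows forwards, and a \emph{path} is a walk that repeats no vertex. The lag of a walk is the sum of its lags, and its sign is the product of its signs. For this purpose an unsigned arrow counts as two arrows, one of each sign.

\begin{definition}[Trek]
A \emph{trek} is a pair of walks from a common series, its \emph{source}. The first ends at $A$ and the second at $Y$. Neither returns to the source, and they share no other vertex. (If the source is $Y$, the second walk has no arrows.) The \emph{sign} of the trek is the product of the two signs. Its \emph{delay} is the lag of the first walk minus the lag of the second.
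\end{definition}

A trek with delay $d$ thus connects $A$ to $Y_{-d}$.

\subsection{Data-generating model}
Let $U$ collect all time-invariant characteristics of a unit. It may affect everything, so we omit it from the diagram. All variables take values in standard Borel spaces.

\begin{assumption}[Model on $\G$]\label{asn:model}
Each series takes values in a real interval, and
\[
V_t=f_V\{U,pa(V_t),\varepsilon_{V,t}\},\qquad \Pr(A=1\mid U,\text{all errors})=f_A\{U,pa(A)\},
\]
where $t\in\mathbb Z$ and $pa(\cdot)$ lists the lagged parents in $\G$. In addition:
\begin{enumerate}
\item[(a)] Each structural function is weakly monotone, in the indicated direction, in each signed argument.
\item[(b)] Given $U$, the error processes $(\varepsilon_{V,t})_t$ are strictly stationary and independent of one another.
\item[(c)] $V_t$ is a fixed function of $U$ and of $(\varepsilon_{W,t+r})_{r\in\mathbb Z}$, where $W$ ranges over $V$ and its ancestors.
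\item[(d)] Equation \eqref{eq:twfe} holds, with $\alpha(U)$ integrable and $0\le Y_t\le1$.
\end{enumerate}
\end{assumption}

The errors may have any dimension and any serial dependence. Dependence between the errors of two series is represented by adding a common parent. Part (c) is automatic without cycles; with cycles, it says that the system has no further source of randomness. Part (d) takes the range of the transient part as the unit of measurement. Since $f_A$ may depend on $U$, selection on $Y_0$ is the same as selection on $Y_0^0$.

We write $\pi_s$ for $f_A$ evaluated with all its parents moved forward by $s$ dates. It is the probability of treatment had the program begun just after date $s$.

\subsection{Motivating example}
As in \citet{renson}, let $A$ indicate that a US state expanded Medicaid in 2014, and let the outcome be its uninsurance rate. Lasting political lean belongs to $U$. Local economic conditions form a series $X$, which may be unmeasured. We would like to know what parallel trends over 2008--2013 would establish.

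\section{Results}
\subsection{Three conditions and the main result}
We call $\G$ \emph{synchronous} if it has at least one trek and satisfies the following conditions.

\begin{condition}\label{c:lead}No trek has a negative delay.\end{condition}
\begin{condition}\label{c:sign}All treks have the same sign.\end{condition}
\begin{condition}\label{c:delay}All treks have the same delay.\end{condition}

For a synchronous diagram, let $d$ be the common delay and $m$ the number of series that are sources of treks. For $T\in\{0,1,\dots,\infty\}$ and $0<\eta\le1$, define the worst-case violation
\[
B_\G(T,\eta)=\sup\big\{|c_1-c_0| : \text{models on $\G$ with pre-trends of size at most $\eta$}\big\}.
\]
We take $\eta>0$ because an implication that survives no positive tolerance cannot be used with estimated pre-trends.

\begin{theorem}[What pre-trends can establish]\label{thm:main}
Under Assumption \ref{asn:model}:
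\begin{enumerate}
\item[(a)] If $\G$ has no trek, then $B_\G(T,\eta)=0$.
\item[(b)] If $\G$ is synchronous and $T\ge d$, then
\[
\max\Big\{\frac1{T+2},\frac{\sqrt\eta}{8}\Big\}\le B_\G(T,\eta)\le\frac{14m(d+1)}{T+2}+24\sqrt{m\eta}.
\]
When $m=1$ and $d=0$, the upper bound improves to $1/(T+2)+\sqrt{2\eta}$.
\item[(c)] In every other case $B_\G(T,\eta)\ge1/64$, even among models with $p=1/2$.
\end{enumerate}
\end{theorem}

So $B_\G(T,\eta)\to0$ as $T\to\infty$ and $\eta\to0$ if and only if Conditions \ref{c:lead}--\ref{c:delay} hold. A diagram with no signed arrows falls under (a) or (c). Without knowledge of signs, pre-trends are therefore either unnecessary or insufficient.

\subsection{Necessity of the conditions}
If Condition \ref{c:lead} fails, units can select on a shock that has not yet reached the outcome. If Condition \ref{c:sign} fails, two treks can cancel before treatment only. Condition \ref{c:delay} is less obvious, since treks of the same sign would seem to reinforce each other. However, the sign of a trek fixes the direction of its association with the outcome only at date $-d$. At other dates the direction depends on the dynamics of the source. Two treks with different delays can therefore each fill in the other's dip.

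Appendix \ref{app:lower} carries out these constructions in an arbitrary diagram and proves all the lower bounds in Theorem \ref{thm:main}.

\subsection{Sufficiency of the conditions}
For a synchronous diagram we take the common sign to be $+$. This loses nothing, because replacing $f_A$ by $1-f_A$ reverses the sign of every trek and every $c_t$. Define
\[
\Delta_t=c_{-d}-c_t .
\]

\begin{theorem}[Pre-trend inequality]\label{thm:ineq}
Let $\G$ be synchronous and let Assumption \ref{asn:model} hold. Then $\Delta_t\ge0$ for all $t$. For every horizon $h\ge1$ and integer $n\ge0$, with $q=d+h$,
\begin{equation}\label{eq:main}
\Delta_h\le\frac1{n+2}\Big\{14m+10\sum_{k=1}^n(n+1-k)\,\Delta_{-d-kq}\Big\}.
\end{equation}
When $m=1$, both $14$ and $10$ may be replaced by $1$.
\end{theorem}

The right side is identified whenever $d+nq\le T$. Theorem \ref{thm:ineq} then signs and bounds the bias of DID with base period $-d$, whether or not the pre-trends are flat. For given $p$, the restrictions are linear in the event-study coefficients, so they have the polyhedral form studied by \citet{rambachan}.

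\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}(b)]
We have $\Delta_t\le2\eta$ for $-T\le t\le0$. Take
\[
n=\min\big\{\lfloor (T-d)/(d+1)\rfloor,\ \lfloor\sqrt{m/\eta}\rfloor\big\}.
\]
Then \eqref{eq:main} gives $\Delta_1\le14m/(n+2)+10n\eta$, and $n+2\ge\min\{(T+2)/(d+1),\sqrt{m/\eta}\}$. The general bound follows because $|c_1-c_0|\le\max(\Delta_0,\Delta_1)$ and $\Delta_0\le\eta$. If $m=1$ and $d=0$, then $\Delta_t\le\eta$ for $-T\le t\le 0$, so $\Delta_1\le1/(n+2)+n\eta/2$ for $n\le T$. Take $n=\min\{T,\lfloor\sqrt{2/\eta}\rfloor\}$.
\end{proof}

Theorem \ref{thm:ineq} rests on two lemmas. The first removes all lags and feedback from a synchronous diagram.

\begin{lemma}[Alignment]\label{lem:align}
Under the hypotheses of Theorem \ref{thm:ineq}, the sources can be ordered, shifted in time and multiplied by signs to form vectors $X_s=(X_s^1,\dots,X_s^m)$ with
\[
X_s^k=G_s^k(X_s^1,\dots,X_s^{k-1}),\qquad \pi_s=G_s^A(X_s),\qquad Y_{s-d}=G_s^Y(X_s).
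\]
Each $G$ is a random map that is nondecreasing in every argument. Given $U$, the $m+2$ sequences of maps are stationary and independent of one another.
\end{lemma}

The second lemma compares the two directions of time. For events $F$ and $K$, let $\nu(F,K)=\min\{\Pr(F\setminus K),\Pr(K\setminus F)\}$, which measures how far they are from being nested.

\begin{lemma}[Crossing inequality]\label{lem:cross}
Let $R_1,\dots,R_{N+1}$ be uniform on $[0,1]$, with the law of $(R_j,R_{j+1})$ the same for all $j$. For any $x_j,y_j\in[0,1]$, put $F_j=\{R_j\le x_j\}$, $K_j=\{R_{j+1}\le y_j\}$ and $S=\sum_{1\le i<j\le N}\nu(F_j,K_i)$. Then
\[
\sum_{j=1}^N\nu(F_j,K_j)\le14+10S .
\]
If $x_j$ and $y_j$ do not depend on $j$, the bound improves to $1+S$.
\end{lemma}

For intuition, suppose that treatment is triggered by low values of one source, and the outcome responds to high values. A jump from low to high then creates bias. A fall from high to low within $T$ periods would show up as a pre-trend. If no such falls occur, the jump can happen at most once in $T+2$ periods, so by stationarity its probability is at most $1/(T+2)$. With several sources, the meanings of ``low'' and ``high'' for one source move with the others. Lemma \ref{lem:cross} shows that arbitrarily moving thresholds cost only a constant factor. Appendices \ref{app:align}--\ref{app:ineq} prove the two lemmas and Theorem \ref{thm:ineq}.

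\subsection{Adding faithfulness}
The term $1/T$ arises when a source moves treatment while barely moving the outcome. This can be excluded by a quantitative analogue of the linear faithfulness assumption of \citet{renson}. Put
\[
a(x)=\E\{G_0^A(x)\mid U\},\qquad b(x)=\E\{G_0^Y(x)\mid U\}.
\]
Let $\xi_r(w,z)$ be the vector obtained by setting the first $k-1$ sources to $w$, setting source $k$ to $z$, and generating the rest with $G_r^{k+1},\dots,G_r^m$.

\begin{assumption}[Strong faithfulness]\label{asn:faith}
There is a constant $\kappa>0$ such that, almost surely, for all $k$, $w$, $z<z'$ and all dates $r,r'$,
\[
a\{\xi_r(w,z')\}-a\{\xi_r(w,z)\}\le\kappa\big[b\{\xi_{r'}(w,z')\}-b\{\xi_{r'}(w,z)\}\big].
\]
\end{assumption}

That is, the effect of a source on the probability of treatment is at most $\kappa$ times its effect on the mean outcome. If $Y$ is the only source, this just says that the probability of treatment is $\kappa$-Lipschitz in the outcome.

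\begin{proposition}[One pre-trend suffices]\label{prop:one}
Let $\G$ be synchronous and let Assumptions \ref{asn:model} and \ref{asn:faith} hold. Then for all $t$,
\[
0\le\Delta_t\le|t+d|\sqrt{\kappa m\Delta_{-d-1}/2}.
\]
If Assumption \ref{asn:faith} also holds with $a$ and $b$ exchanged and constant $\kappa'$, then
\[
\Delta_t\le2m\sqrt{\kappa\kappa'}\,(t+d)^2\Delta_{-d-1}.
\]
\end{proposition}

In particular, parallel trends between dates $-d-1$ and $-d$ then implies parallel trends at all dates. The second inequality justifies bounding the violation by a fixed multiple of the pre-trend, as in the relative-magnitudes restriction of \citet{rambachan}. By the lower bounds in Theorem \ref{thm:main}(b), no finite multiple is valid under Assumption \ref{asn:model} alone.

\subsection{Removing stationarity of the outcome}
Equation \eqref{eq:twfe} assumes that $U$ has a constant additive effect. \citet{renson} stress that this kind of scale-dependent assumption is hard to justify. If we drop it, nothing can be guaranteed at a single date, since the effect of $U$ could change just as treatment begins. We can still show that few dates are unlucky. Consider two settings.

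\begin{enumerate}
\item[(I)] The diagram is synchronous and Assumption \ref{asn:model} holds, with \eqref{eq:twfe} replaced by
\[
Y_t^0=\alpha_t(U)+\phi_t(U,Y_t).
\]
The $\alpha_t(U)$ are arbitrary and integrable. Each $\phi_t$ takes values in $[0,1]$ and is nondecreasing in $Y_t$. Assumption \ref{asn:faith} holds, with one $\kappa$, for every $b^t(x)=\E[\phi_{t-d}\{U,G_0^Y(x)\}\mid U]$ in place of $b$.
\item[(II)] $(Y_t^0)$ is any process with variances at most $1/4$, and $\pi_s=f_A(U,Y_s^0-\E Y_s^0)$, where $f_A$ is nondecreasing and $\kappa$-Lipschitz in its second argument. Here we set $m=1$ and $d=0$.
\end{enumerate}

Setting (I) includes unit-specific trends and interactive fixed effects of any rank. Setting (II) leaves the dynamics of the outcome entirely free.

Let $c(s,t)=\Cov(\pi_s,Y_t^0)$ be the date-$t$ confounding had the program begun just after date $s$. The treated group changes with $s$. Given $\eta\ge0$ and $\epsilon>0$, call $s$ \emph{misleading} if $c(s,t)$ varies by at most $\eta$ over $s-T\le t\le s$, and yet
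\[
|c(s,s+1)-c(s,s)|>\eta+\sqrt{4\kappa m\eta+\epsilon^2}.
\]

\begin{theorem}[Few misleading dates]\label{thm:dates}
In setting (I) or (II), with $d\le T<\infty$, at most $1+\kappa m/\epsilon^2$ of any $T-d+1$ consecutive dates are misleading.
\end{theorem}

The count does not grow with $T$. If the starting date is drawn uniformly from such a window, it is misleading with probability at most $(1+\kappa m/\epsilon^2)/(T-d+1)$. This probability is not conditional on finding flat pre-trends. Appendix \ref{app:faith} proves Proposition \ref{prop:one} and Theorem \ref{thm:dates}.

\subsection{Summary of conditions}
Table \ref{tab} classifies some common diagrams. It gives a different reading of each of the three warning signs in \citet{renson}.

\begin{table}[h]
\centering
\begin{tabular}{cll}
\hline
&Arrows&Case of Theorem \ref{thm:main}\\
\hline
1&$Y_{t-1}\to Y_t$&(a)\\
2&$Y_0\to A$, with any arrows into $Y$&(b), $m=1$\\
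3&$X_t\to Y_t$ and $X_0\to A$&(b), $m=1$\\
4&Row 3 and $Y_0\to A$, all positive&(b), $m=2$\\
5&Row 4, but with $X_0\to A$ negative&(c), Condition \ref{c:sign} fails\\
6&$X_{t-1}\to Y_t$ and $X_0\to A$&(c), Condition \ref{c:lead} fails\\
7&$Y_0\to A$ and $Y_{-1}\to A$&(c), Condition \ref{c:delay} fails\\
8&Row 3 and $Y_{t-1}\to Y_t$&(c), Conditions \ref{c:lead} and \ref{c:delay} fail\\
\hline
\end{tabular}
\caption{Examples. Arrows on treks are signed, and $U$ affects every variable.}\label{tab}
\end{table}

First, an effect of the last outcome on treatment can violate parallel trends, but pre-trends bound the violation (row 2). Second, a shock linking treatment to the pre-treatment outcome can be checked, whereas one linking it only to the post-treatment outcome cannot (rows 3 and 6). Third, an effect of one outcome on the next is harmless by itself in equilibrium (row 1). Combined with a time-varying common cause, however, it destroys the guarantee (row 8).

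\section{What pre-trends can show for Medicaid expansion}
Suppose that expansion depended on political lean and, monotonically, on the 2013 uninsurance rate. This is row 2 of Table \ref{tab}, whatever else drives uninsurance. With $T=5$, $p=1/2$ and flat pre-trends, the bias is at most $4/7$ of the range of the transient part of uninsurance. If the probability of expansion is also Lipschitz in that rate, Proposition \ref{prop:one} reduces the bound to zero.

Now suppose that a downturn $X$ raises uninsurance and also affects the decision directly. If it encourages expansion, as high uninsurance does, and uninsurance has no direct effect on its own future, we are in row 4. Pre-trends remain informative. If the downturn instead discourages expansion by straining the budget, we are in row 5, and no length of flat pre-trends gives a comparable guarantee. The value of the same plot thus turns on a qualitative question that experts on state policy can debate.

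\section{Discussion}
A signed diagram determines whether pre-trends can vouch for parallel trends in a stationary model. When they can, the guarantee has order $1/T+\sqrt\eta$. It comes from monotonicity and recurrence, and it holds for the actual selection mechanism.

The results have limits. Theorem \ref{thm:main}(c) is a worst case over all stationary error processes, so restrictions on their dynamics could enlarge the favorable class. The lower bounds concern mean pre-trends, and other features of the data may be more informative. The constants for $m>1$ are too large for short panels, although linear growth in $m$ cannot be avoided (Appendix \ref{app:lower}). We have not proved a converse to Theorem \ref{thm:dates}. Finally, we work with population quantities and a single adoption date, and do not adjust for time-varying covariates.

\begin{appendices}

\section{Proof of Lemma \ref{lem:align} and Theorem \ref{thm:main}(a)}\label{app:align}
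Add a vertex $O$, with $O_t=Y_t$, and a positive arrow $Y\to O$ of lag $0$. Extend the second walk of every trek to $O$. Call $A$ and $O$ the \emph{sinks}, and delete every series that reaches neither. Every walk contains a path with the same ends, so every source has a trek made of two paths.

\paragraph{Blocks.} Say that $k$ \emph{screens} $v$ if every walk from $v$ to a sink contains $k$. By Menger's theorem, either $v$ has paths to the two sinks that share only $v$, or some other vertex screens $v$. Hence the sources are exactly the series screened by no other vertex.

Each series $v$ that reaches both sinks is screened by exactly one source. To see this, fix a path from $v$ to $A$, and let $k$ be the last vertex on it that screens $v$. Then $k\ne A$. Any other vertex screening $k$ would lie later on the path and screen $v$, so $k$ is a source. Another source $k'$ screening $v$ would lie earlier on the path. One of the two paths from $k'$ avoids $k$, and this would give a walk from $v$ to a sink that avoids $k$, a contradiction.

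For a source $k$, let $\mathcal B_k$ be the set of series it screens. For a sink $k$, let $\mathcal B_k$ consist of $k$ and the series that reach only that sink. These blocks partition the vertices. If $v\in\mathcal B_k$ is not a source, all its children lie in $\mathcal B_k$. So every arrow between different blocks starts at a source.

If there is no trek, there are no sources, and no series reaches both sinks. By Assumption \ref{asn:model}(b,c), $\pi_0$ is then independent of $(Y_t)$ given $U$. Thus $c_t=\Cov\{\E(\pi_0\mid U),\alpha(U)+\E(Y_t\mid U)\}$, which does not depend on $t$. This proves Theorem \ref{thm:main}(a).

\paragraph{Labels.} Now let $\G$ be synchronous. The \emph{label} $\Lambda(W)$ of a walk is its lag and sign, viewed in the abelian group $\mathbb Z\times\{+,-\}$, written additively. The difference of the two labels in a trek is the same for all treks.

Fix a source $k$, with paths $P$ to $A$ and $Q$ to $O$ that share only $k$. For $v\in P\cup Q$, let $\psi(v)$ be the label of the segment from $k$ to $v$. Let $R$ be a walk from $u\in P\cup Q$ to $v\in(P\cup Q)\setminus\{k\}$ with no interior vertex in $P\cup Q$. We claim that $\Lambda(R)=\psi(v)-\psi(u)$. By symmetry, suppose $v\in P$.
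\begin{itemize}
\item If $u\in P$, follow $P$ to $u$, then $R$, then $P$ from $v$. Together with $Q$, this is a trek.
\item If $u\in Q\setminus\{k\}$, follow $R$ and then $P$ from $v$. Together with the part of $Q$ from $u$ onwards, this is a trek with source $u$.
\end{itemize}
In either case, comparison with the trek $(P,Q)$ proves the claim.

Any walk from $k$ to a sink that does not return to $k$ splits into such pieces $R$. So all such walks to $A$ have the label $\Lambda_A(k)=\psi(A)$, and all such walks to $O$ have the label $\Lambda_O(k)=\psi(O)$. The difference $\Lambda_A(k)-\Lambda_O(k)=(d,+)$ does not depend on $k$.

Next, let $W$ go from a source $j$ to another source $k$ without returning to $j$. One of the two paths from $k$ avoids $j$. Extending $W$ along it gives
\begin{equation}\label{eq:label}
\Lambda(W)=\Lambda_A(j)-\Lambda_A(k).
\end{equation}
If two sources could reach each other, \eqref{eq:label} would give a closed walk of lag $0$, which is excluded. We can therefore number the sources so that ancestors come first.

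\paragraph{Substitution.} Fix a block $\mathcal B_k$. Consider the walks that start at a source $j\ne k$, then stay in $\mathcal B_k$, and end at $k$. For each $j$, they all have one label. Hence none uses an unsigned arrow, and none meets a cycle within $\mathcal B_k$, since going around the cycle would change its lag.

Every vertex of $\mathcal B_k$ with an ancestor outside the block lies on such a walk, so these vertices form an acyclic graph. By Assumption \ref{asn:model}(c), the other vertices of $\mathcal B_k$ are fixed functions of $U$ and the errors of the block. Finitely many substitutions therefore express the value of $k$ at any date in terms of $U$, the errors of $\mathcal B_k$, and the sources $j$ that precede $k$. (For $k=A$, the value at date $s$ is $\pi_s$.) Each such $j$ enters at a single lag, and monotonically, as specified by the common label.

Write $\Lambda_A(k)=(\ell_k,\sigma_k)$, and let $X_s^k$ be $\sigma_k$ times the value of source $k$ at date $s-\ell_k$. By \eqref{eq:label} and $\Lambda_O(k)=(\ell_k-d,\sigma_k)$, the expressions just obtained have the form stated in the lemma, with nondecreasing maps. Each sequence of maps is a time-invariant function of $U$ and the errors of its own block. Given $U$, the sequences are thus stationary and independent. \qed

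\section{Proof of Lemma \ref{lem:cross}}\label{app:cross}
Because $\Pr(F_j)=x_j$ and $\Pr(K_i)=y_i$, the quantity $\nu(F_j,K_i)$ equals $\Pr(F_j\setminus K_i)$ if $x_j\le y_i$, and $\Pr(K_i\setminus F_j)$ if $x_j\ge y_i$. Also
\begin{equation}\label{eq:sym}
\Pr(F_j\triangle K_i)=2\nu(F_j,K_i)+|x_j-y_i|.
\end{equation}
Write $g_j=\nu(F_j,K_j)$.

Suppose first that the thresholds are constants $x\le y$. For $i<j$, the intersection of $F_i\setminus K_i$ and $F_j\setminus K_j$ lies in $F_j\setminus K_i$. Bonferroni's inequality then gives $\sum_jg_j\le1+S$. If $x>y$, take complements.

In general, let
\[
\rho(z)=\Pr(R_1\le z<R_2)=\Pr(R_2\le z<R_1).
\]
This function is $1$-Lipschitz, with $\rho(z)\le1-z$ and $g_j\le\min\{\rho(x_j),\rho(y_j)\}$. Discard the indices with $g_j=0$. Cover the remaining points $x_j,y_j$ from left to right: take the smallest uncovered point $z$, and form the \emph{cell} $I=[z,z+\rho(z)/4)$. The cells are disjoint subsets of $[0,1]$, and $\rho\le5|I|$ on $I$.

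Let $i(j)$ be the largest $i<j$ with $y_i$ in the cell of $y_j$. Let $k(j)$ be the smallest $k>j$ with $x_k$ in the cell of $x_j$. Both maps are injective where defined. We divide the indices into four classes.

\paragraph{1. Either $i(j)$ or $k(j)$ is undefined.} Each cell $I$ accounts for at most one index of each kind, and that index has $g_j\le5|I|$. This class contributes at most $10$. In the remaining classes, both $i(j)$ and $k(j)$ are defined.

\paragraph{2. $x_j$ and $y_j$ lie in the same cell.} Let $I$ be this cell and $z$ its left end. Then $g_j\ge\rho(z)-|I|=3|I|$. Put $i=i(j)$ and $k=k(j)$. The triangle inequality along $F_j,K_i,F_k,K_j$, together with \eqref{eq:sym}, gives
\[
2g_j\le2\{\nu(F_j,K_i)+\nu(F_k,K_i)+\nu(F_k,K_j)\}+3|I|.
\]
So $g_j$ is at most twice the sum in braces. As $j$ varies, each of its three terms runs over distinct terms of $S$. This class contributes at most $6S$.

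\paragraph{3. The cell of $x_j$ lies to the left of the cell of $y_j$.} Here $g_j=\Pr(F_j\setminus K_j)$. Fix a sample point $\omega$. Call an index $j$, of any class, \emph{bad} if for some $i<j$,
\[
x_j\le y_i\text{ and }\omega\in F_j\setminus K_i,\qquad\text{or}\qquad x_j>y_i\text{ and }\omega\in K_i\setminus F_j .
\]
The number $Z(\omega)$ of bad indices satisfies $\E Z\le S$.

Let $j_1<\dots<j_r$ be the indices in class 3 that are not bad and have $\omega\in F_j\setminus K_j$. Since they are not bad, $y_{j_l}<x_{j_{l'}}$ whenever $l<l'$. Suppose $r\ge3$, and put $i=i(j_1)$. Then $x_{j_1}<y_i$ and $\omega\in F_{j_1}$, so $\omega\in K_i$.

Take $l\ge3$ and $k=k(j_l)$. We have $y_{j_1}<x_{j_2}<y_{j_2}<x_{j_l}$, and the middle two points lie in different cells. Hence the cell of $y_i$ is to the left of the cell of $x_k$, and
\[
y_i<x_k<y_{j_l}.
\]
If $\omega\notin F_k$, then $\omega\in K_i\setminus F_k$, so $k$ is bad. If $\omega\in F_k$, then $\omega\in F_k\setminus K_{j_l}$, so $k$ is again bad. Since $k(\cdot)$ is injective, $r\le2+Z(\omega)$.

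Adding back the bad indices, $\omega$ lies in $F_j\setminus K_j$ for at most $2+2Z(\omega)$ indices of class 3. Taking expectations, this class contributes at most $2+2S$.

\paragraph{4. The cell of $x_j$ lies to the right of the cell of $y_j$.} Replace all events by their complements and reverse the order on $[0,1]$. This preserves $\nu$, $i(\cdot)$ and $k(\cdot)$. The argument for class 3 then bounds the contribution by $2+2S$.

\medskip
The four bounds add up to $14+10S$. \qed

\section{Proof of Theorem \ref{thm:ineq}}\label{app:ineq}
We use the notation $a$, $b$ and $\xi_r$ of Section 4.4, but not Assumption \ref{asn:faith}. By Lemma \ref{lem:align}, $c_{t-d}$ equals $\E\{a(X_0)b(X_t)\}$ plus a constant. Put $\delta_j=\Delta_{j-d}$. Stationarity gives
\begin{equation}\label{eq:delta}
\delta_{t-s}=\E\big[\{a(X_t)-a(X_s)\}\,b(X_t)\big].
\end{equation}

\paragraph{One source at a time.} Let $X^{(k)}$ be generated with the date-$t$ maps for sources $1,\dots,k$ and the date-$s$ maps for the others. Then $X^{(0)}=X_s$ and $X^{(m)}=X_t$. For fixed $k$ and $w$, write
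\[
M_r=G_r^k(w),\qquad a_r(z)=a\{\xi_r(w,z)\},\qquad b_r(z)=b\{\xi_r(w,z)\}.
\]
At $w=(X_t^1,\dots,X_t^{k-1})$, we have $a(X^{(k)})=a_s(M_t)$, $a(X^{(k-1)})=a_s(M_s)$ and $b(X_t)=b_t(M_t)$. Therefore
\begin{equation}\label{eq:hybrid}
\E\big[\{a(X_t)-a(X_s)\}b(X_t)\big]=\sum_{k=1}^m\E\big[\{a_s(M_t)-a_s(M_s)\}\,b_t(M_t)\big].
\end{equation}
Given $U$, this $w$ is independent of the maps of sources $k,\dots,m$, and its law does not depend on $t$. In the $k$th term we may therefore use one independent draw of $w$ for all pairs $(s,t)$.

Condition on $U$, on this draw, and on the maps of sources $k+1,\dots,m$. Then $a_r$ and $b_r$ are fixed nondecreasing functions with values in $[0,1]$, and $(M_r)$ is stationary.

\paragraph{Thresholds.} Let $\Psi$ be the conditional distribution function of $M_r$. With independent uniform variables $\zeta_r$, put $R_r=\Psi(M_r-)+\zeta_r\{\Psi(M_r)-\Psi(M_r-)\}$. Then $(R_r)$ is stationary with uniform margins, and $M_r=\Psi^{-1}(R_r)$ almost surely. So for $u,v\in[0,1]$, up to null sets,
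\[
\{a_s(M_r)\le u\}=\{R_r\le x_s(u)\},\qquad\{b_t(M_r)\le v\}=\{R_r\le y_t(v)\},
\]
with thresholds that do not depend on $r$. For any $x$ and $y$,
\[
\Pr(R_t>x,R_t>y)-\Pr(R_s>x,R_t>y)=\min(x,y)-\Pr(R_s\le x,R_t\le y),
\]
and the right side is $\nu(\{R_s\le x\},\{R_t\le y\})$. Writing $a_s=\int_0^1\1\{a_s>u\}\,du$, and likewise for $b_t$, the conditional value of the $k$th term in \eqref{eq:hybrid} is
\begin{equation}\label{eq:layer}
\int_0^1\!\!\int_0^1\nu\big(\{R_s\le x_s(u)\},\{R_t\le y_t(v)\}\big)\,du\,dv\ \ge0 .
\end{equation}
This proves $\Delta_t\ge0$.

Now apply Lemma \ref{lem:cross} with $N=n+2$ to $R_q,R_{2q},\dots,R_{(N+1)q}$, using thresholds $x_{jq}(u)$ and $y_{(j+1)q}(v)$. Integrate over $u$, $v$ and the conditioning variables, and sum over the $m$ sources. Each term $\nu(F_j,K_i)$ becomes $\delta_{(i+1-j)q}$. There are $n+1-l$ pairs with $j-i-1=l$, and $\delta_0=0$. Hence
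\[
(n+2)\,\delta_q\le14m+10\sum_{l=1}^n(n+1-l)\,\delta_{-lq},
\]
which is \eqref{eq:main}. If $m=1$, then $a_r=a$ and $b_r=b$ for all $r$, so the constant-threshold case of Lemma \ref{lem:cross} applies. \qed

\section{Proof of the lower bounds in Theorem \ref{thm:main}}\label{app:lower}
We keep the sink $O$ of Appendix \ref{app:align}. After a shift, let all series take values in $[-1/2,1/2]$, and treat $\pi_s-1/2$ as the value of the vertex $A$. Set $\alpha=0$ and $\lambda_t=0$.

A \emph{signal} is a stationary process $(L_t,H_t)$ with $L_t\in\{0,1\}$, $H_t\in[0,1]$ and $L_tH_t=0$. Call a delay and sign $(d,\sigma)$ \emph{attainable with weight $\theta$} if, for every signal, the sequence
\[
t\mapsto-\theta\sigma\Cov(L_0,H_{t+d})
\]
is a uniform limit of sequences $(c_t)$ from models on $\G$ with constant $U$. Weight $1$ implies weight $1/2$, by halving $H$.

\paragraph{Step 1: a trek made of paths is attainable with weight 1.} Let $0<\iota<1$. Let the source ignore its parents and equal its own error,
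\[
V_t=(1-\iota)H_t+\iota(1-L_t)-1/2 .
\]
Let every other vertex of the trek \emph{relay}: it equals the lagged value of its predecessor times the sign of the arrow. There is one exception. The first arrow towards $A$ reads, in place of $V_t$, the nondecreasing function $\1\{V_t>-1/2\}-1/2=1/2-L_t$. Set all other series to $0$.

This is a model on $\G$. As $\iota\to0$, $V_t\to H_t-1/2$ uniformly. Hence $c_t\to-\sigma\Cov(L_0,H_{t+d})$ uniformly in $t$, where $d$ and $\sigma$ are the delay and sign of the trek.

\paragraph{Step 2: a trek with a repeated vertex gives two attainable delays.} Suppose one of its walks repeats a vertex, and shorten the other walk to a path. Let $u$ be the first vertex that the repeating walk visits more than once; it is not the source. Choose a cycle $C$ through $u$ made of arrows of that walk, and let $\ell\ge1$ be its lag.

From the repeating walk, keep only three parts: the initial part up to $u$, the cycle $C$, and a path to the sink taken from the part after the last visit to $C$. In the resulting subgraph, $u$ has two incoming arrows, and every other vertex except the source has one. The subgraph contains a trek made of paths, whose delay $d$ is attainable by Step 1.

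Give $u$ an independent error that is uniform on the integers modulo $2\ell$ and increases by one at each date. When this clock is in $\{0,\dots,\ell-1\}$, let $u$ relay from the initial part, multiplied by $\iota$. Otherwise, let it relay from $C$, multiplied by $1/\iota$ and truncated to $[-1/2,1/2]$. All other vertices of the subgraph act as in Step 1.

In the first phase, $|u_t|\le\iota$. In the second phase, date $t-\ell$ was in the first phase. So $u_t$ is the sign of $C$ times the value that $u$ would have had at date $t-\ell$ in Step 1. In particular, Assumption \ref{asn:model}(c) holds. As $\iota\to0$, the sink receives its signal with extra lag $\ell$, multiplied by the sign of $C$ and by an independent indicator of mean $1/2$. Thus $d+\ell$ or $d-\ell$ is also attainable, with some sign and weight $1/2$.

\paragraph{Step 3: shaping the sequence.} Let $(d,\sigma)$ be attainable with weight $1/2$. Let $g:\mathbb Z\to\{-1,0,1\}$ have at most three nonzero entries, with $g_{-d}=1$. Take independent fair bits $L_t$, and put
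\[
H_t=\frac18\prod_{j\in\mathbb Z}\big\{1-g_{j-d}(2L_{t-j}-1)\big\}.
\]
The factor with $j=0$ is $2(1-L_t)$, so this is a signal. The factors are independent with mean one, so $\Cov(L_0,H_{t+d})=-g_t/16$. Hence $\sigma g/32$ is a uniform limit of sequences $(c_t)$, from models with $p=1/2$.

\paragraph{Step 4: proof of (c).} Let $e_t$ be the sequence with a one at date $t$ and zeros elsewhere. If some attainable $(d,\sigma)$ has $d<0$ or $d>T$, take $g$ to be the indicator of $\{1,-d\}$. The limit in Step 3 vanishes on $[-T,0]$ and has absolute value $1/32$ at date $1$.

Otherwise, in case (c), Steps 1 and 2 supply distinct attainable pairs $(d,\sigma)$ and $(d',\sigma')$ with $d,d'\ge0$. Choose $g$ for the first and $g'$ for the second as follows.
\begin{itemize}
\item If $\sigma=\sigma'$, take $g=e_{-d}-e_{-d'}$ and $g'=-g-e_1$.
\item If $\sigma\ne\sigma'$, take $g$ to be the indicator of $\{-d,-d'\}$, and $g'=g-e_1$.
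\end{itemize}
Let a fair coin $U$ decide which of the two models a unit follows. The result is a model on $\G$. Since $\E(A\mid U)=1/2$, its sequence $(c_t)$ is the average of the two sequences, and tends uniformly to $(\sigma g+\sigma'g')/64=\pm e_1/64$. This proves (c) for every $\eta>0$.

\paragraph{Step 5: the lower bounds in (b).} We use Step 1 with two signals.

For finite $T$, let $J$ be uniform modulo $T+2$, and put $L_t=\1\{J+t\equiv0\}$ and $H_t=L_{t-d-1}$. This is a signal because $0\le d\le T$. The expectation $\E(L_0H_{t+d})$ is $0$ for $-T\le t\le0$ and $1/(T+2)$ for $t=1$. Hence $B_\G(T,\eta)\ge1/(T+2)$.

Next, let the $L_t$ be independent with mean $\mu=\sqrt\eta/2$, and put $H_t=L_{t-d-1}(1-L_t)$. Then $\E(L_0H_{t+d})$ is $0$ at $t=-d$, $\mu(1-\mu)$ at $t=1$, and $\mu^2(1-\mu)$ elsewhere. In the limit, the pre-trends have size at most $\eta/4$, and $|c_1-c_0|\ge\mu(1-\mu)^2\ge\sqrt\eta/8$. \qed

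\paragraph{Dependence on $m$.} Let $m$ series each have positive arrows of lag $0$ into $A$ and $Y$. Let them equal $H_t^k-L_t^k$, for independent copies of the periodic signal in Step 5 with $d=0$. Put $\pi_0=\prod_k(1-L_0^k)$ and $Y_t=1-\prod_k(1-H_t^k)$. The pre-trends vanish, while
\[
|c_1-c_0|=\Big(1-\frac1{T+2}\Big)^m-\Big(1-\frac2{T+2}\Big)^m .
\]
This has order $m/T$ for $1\le m\le T$.

\section{Proofs of Proposition \ref{prop:one} and Theorem \ref{thm:dates}}\label{app:faith}
Write $\bar\pi_s=a(X_s)$, and let $\|\cdot\|$ be the $L^2$ norm. We first show that Assumption \ref{asn:faith} implies
\begin{equation}\label{eq:coercive}
\|\bar\pi_t-\bar\pi_s\|^2\le2\kappa m\,\E\{(\bar\pi_t-\bar\pi_s)\,b(X_t)\}.
\end{equation}
Consider the $k$th term of \eqref{eq:hybrid}, conditioned as in Appendix \ref{app:ineq}. The function $b_t-a_s/\kappa$ is bounded and nondecreasing. After a shift and rescaling, \eqref{eq:layer} shows that the term stays nonnegative when this function replaces $b_t$. Since $M_s$ and $M_t$ have the same conditional law, the $k$th term is at least
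\[
\frac1\kappa\E\big[\{a_s(M_t)-a_s(M_s)\}a_s(M_t)\big]=\frac1{2\kappa}\big\|a(X^{(k)})-a(X^{(k-1)})\big\|^2 .
\]
Summing over $k$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:coercive}.

\begin{proof}[Proof of Proposition \ref{prop:one}]
By \eqref{eq:delta}, \eqref{eq:coercive} and the triangle inequality, $\|\bar\pi_j-\bar\pi_0\|\le|j|\sqrt{2\kappa m\delta_{-1}}$. The first claim follows from
\[
\delta_j=\E\big[(\bar\pi_j-\bar\pi_0)\{b(X_j)-1/2\}\big]\le\|\bar\pi_j-\bar\pi_0\|/2 .
\]
For the second, exchange $a$ and $b$ in \eqref{eq:coercive} and take $t=s+1$. This gives $\|b(X_j)-b(X_0)\|\le|j|\sqrt{2\kappa'm\delta_{-1}}$. Then
\[
\delta_j\le\delta_j+\delta_{-j}=\E\big[(\bar\pi_j-\bar\pi_0)\{b(X_j)-b(X_0)\}\big]\le2m\sqrt{\kappa\kappa'}\,j^2\delta_{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dates}]
Let $s_1<\dots<s_N$ be the misleading dates in the window, and suppose $N\ge2$. In setting (II), put $\bar\pi_s=\pi_s$. In both settings, $c(s,t)=\Cov(\bar\pi_s,Y_t^0)$. Let $\gamma_i=\|\bar\pi_{s_i}-\bar\pi_{s_{i+1}}\|$. We will find numbers $\beta_i$ such that, for $i<N$,
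\begin{gather}
\gamma_i^2\le2\kappa m(\beta_i-\beta_{i+1}+\eta),\qquad\beta_1-\beta_N\le1/2+\eta,\label{eq:pot}\\
\big|\Cov(\bar\pi_{s_i}-\bar\pi_{s_{i+1}},\,Y_{s_i+1}^0-Y_{s_i}^0)\big|\le\gamma_i.\label{eq:cs}
\end{gather}

\emph{Setting (I).} Because $\E(\bar\pi_s\mid U)$ does not depend on $s$, the terms $\alpha_r(U)$ cancel from
\[
c(t,r)-c(s,r)=\E\big[(\bar\pi_t-\bar\pi_s)\{\phi_r(U,Y_r)-1/2\}\big].
\]
This gives \eqref{eq:cs}, and shows that the difference on the left is at most $1/2$. Using \eqref{eq:coercive} with $b^t$ in place of $b$, it also gives
\[
\|\bar\pi_t-\bar\pi_s\|^2\le2\kappa m\{c(t,t-d)-c(s,t-d)\}.
\]
Take $\beta_i=c(s_i,s_i-d)$. For $i<j$, the date $s_i-d$ lies in $[s_j-T,s_j]$, so $|c(s_j,s_i-d)-\beta_j|\le\eta$. Both parts of \eqref{eq:pot} follow.

\emph{Setting (II).} Inequality \eqref{eq:cs} follows from the bound on the variances. Let $\Phi(u,y)=\int_0^yf_A(u,z)\,dz$. The slope of $f_A$ lies in $[0,\kappa]$, so
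\[
\Phi(u,y')-\Phi(u,y)-f_A(u,y)(y'-y)\ge\frac{\{f_A(u,y')-f_A(u,y)\}^2}{2\kappa}.
\]
Write $\dot Y_t=Y_t^0-\E Y_t^0$, and take $\beta_i=\E\Phi(U,\dot Y_{s_i})$. Substituting $y=\dot Y_{s_{i+1}}$ and $y'=\dot Y_{s_i}$ and taking expectations gives
\[
\gamma_i^2/(2\kappa)\le\beta_i-\beta_{i+1}+c(s_{i+1},s_{i+1})-c(s_{i+1},s_i)\le\beta_i-\beta_{i+1}+\eta .
\]
Also $|\Phi(u,y)-y/2|\le|y|/2$, so $|\beta_i|\le1/4$. This proves \eqref{eq:pot}.

\emph{Counting.} Summing \eqref{eq:pot} gives
\[
\sum_{i<N}\gamma_i^2\le\kappa m(1+2N\eta)\le\kappa m+4\kappa m(N-1)\eta .
\]
Dates $s_i$ and $s_i+1$ both lie in the pre-period of $s_{i+1}$. By \eqref{eq:cs},
\[
|c(s_i,s_i+1)-c(s_i,s_i)|\le\eta+\gamma_i .
\]
Since $s_i$ is misleading, $\gamma_i^2>4\kappa m\eta+\epsilon^2$. Therefore $(N-1)\epsilon^2<\kappa m$.
\end{proof}

\end{appendices}
\end{document}
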